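# A Short Convergence Proof for the Subgradient Method for Convex Feasibility on Manifolds of Nonnegative Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bento and Melo proved that, on a complete connected Riemannian manifold of nonnegative sectional curvature, the cyclic subgradient method converges to a solution of any consistent finite system of convex inequalities, provided the relaxation parameters stay in a compact subset of $(0,2)$. We give a short proof. It rests on the observation that reversing an unrelaxed step at least doubles the violation of the current constraint. In the limit this gives $2f_i(p)\le f_i(p)$, which is feasibility. No bound on the subgradients is needed, and the one comparison inequality we use is proved directly. The same observation gives finite termination of Bento and Melo's second algorithm under their Slater condition.

**Key words:** Convex feasibility, Cyclic subgradient projections, Nonnegative curvature.

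## 1 Introduction

Let $f_1,\dots,f_m$ be real-valued convex functions on a complete connected Riemannian manifold $M$. The convex feasibility problem asks for a point of

$$C=\{x\in M: f_i(x)\le 0,\ i=1,\dots,m\},$$

which is assumed to be nonempty. For $M=\mathbb R^n$, a classical method visits the constraints cyclically and, when the current one is violated, makes the move

$$x\ \longmapsto\ x-\lambda w,\qquad w=\frac{f_i(x)}{\|s\|^2}\,s,\quad s\in\partial f_i(x),$$

with $\lambda$ in a fixed compact subset of $(0,2)$. Its convergence was proved by Censor and Lent [1]; see also [2] and [3, Section 5.3].

Ferreira and Oliveira [4] brought subgradient methods to Riemannian manifolds. Bento and Melo [5, Theorem 4.1] then proved that the geodesic version of the cyclic method converges to a point of $C$ when the sectional curvature is nonnegative. Their proof has three parts:

1. Toponogov's theorem shows that the distance to each feasible point does not increase.
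2. The subgradients are shown to be bounded. This uses the description of the subdifferential by directional derivatives, and the upper semicontinuity of these derivatives on the tangent bundle, taken from [6].
3. An accumulation point is shown to be feasible by an induction over the constraints, with case distinctions and further subsequences at each stage.

Curvature bounded below was treated later in [7, 8]. That theory also uses a comparison theorem and the boundedness of subgradients; see [9, Section 2], on whose account of [7, 8] we rely, and the recent paper [10]. Bounded subgradients enter the Euclidean proof in [3] as well.

In this paper we prove the theorem of Bento and Melo by looking also at the point $y=\exp_x w$, reached by stepping in the wrong direction. The definition of a subgradient gives at once

$$f_i(y)\ge 2f_i(x).$$

The norm of the subgradient has cancelled. Since the steps tend to zero, $x$ and $y$ have a common limit $p$ along a subsequence, and so $f_i(p)\le0$. This removes part 2 entirely, and part 3 becomes a single passage to the limit. For part 1 we prove the required case of Toponogov's theorem from one variation of one geodesic. The convergence proof thus quotes only the Hopf–Rinow theorem, the variation formulas for energy, and the continuity of convex functions.

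Several ingredients are due to others. The distance estimate of Lemma 4.1 is the one in [5], and goes back to [4, 11]. Carrying a limit around a cycle by means of vanishing steps is standard in the Euclidean theory [1, 2, 3]. Proving comparison results by upper support functions and a minimum principle is also a known technique; see Karcher [12] and Meyer [13]. Finally, testing the subgradient inequality in the direction of the subgradient is the usual way to bound its norm. Our contribution is to test it at the reversed step, so that no such bound is needed. We have not seen this shortcut elsewhere.

Section 2 contains the comparison inequality, and Section 3 the doubling inequality. Section 4 proves the main theorem. Section 5 deduces the finite termination result [5, Theorem 5.1] from the same two inequalities.

## 2 Preliminaries on Riemannian geometry

Throughout, $M$ is a finite-dimensional, complete, connected Riemannian manifold with distance $d$ and nonnegative sectional curvature. Our sign convention is that $\langle R(X,Y)Y,X\rangle\ge0$. We use two standard facts; see [14, Chapters 7 and 9].

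The first is the Hopf–Rinow theorem: closed bounded subsets of $M$ are compact, and for all $x,z\in M$ there is $u\in T_xM$ with $\exp_xu=z$ and $\|u\|=d(x,z)$.

The second is the pair of variation formulas. Let $c_t:[0,1]\to M$ be a smooth family of curves such that $\sigma=c_a$ and all the curves $t\mapsto c_t(r)$ are geodesics, possibly constant. Put $J=\partial_tc_t|_{t=a}$ and $E(t)=\int_0^1\|c_t'(r)\|^2dr$. Then

$$E'(a)=2\langle J,\sigma'\rangle\Big|_0^1,\qquad E''(a)=2\int_0^1\Big(\|J'\|^2-\langle R(J,\sigma')\sigma',J\rangle\Big)dr, \tag{1}$$

where $J'$ is the covariant derivative along $\sigma$.

**Proposition 2.1.** *Let $u,v\in T_xM$ and $z=\exp_xu$, with $\|u\|=d(x,z)$. Then*

$$d(\exp_xv,z)\le\|u-v\|.$$

*Proof.* Fix $\varepsilon>0$, and put $\gamma(t)=\exp_x(tv)$ and $q(t)=\|u-tv\|^2+\varepsilon(t+t^2)$. Let $a$ minimize $g(t)=d^2(\gamma(t),z)-q(t)$ on $[0,1]$. It suffices to show that $a=1$, for then $g(1)\le g(0)=0$ and we can let $\varepsilon\to0$.

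Let $\sigma:[0,1]\to M$ be a minimizing geodesic from $\gamma(a)$ to $z$, chosen with $\sigma'(0)=u$ if $a=0$. Let $V$ be the parallel field along $\sigma$ with $V(0)=\gamma'(a)$. The curve

$$c_t(r)=\exp_{\sigma(r)}\big((t-a)(1-r)V(r)\big)$$

joins $\gamma(t)$ to $z$, so $E(t)\ge d^2(\gamma(t),z)$, with equality at $t=a$. Hence $a$ also minimizes $E-q$ on $[0,1]$.

Now apply (1) with $J=(1-r)V$, for which $\|J'\|=\|v\|$. If $a=0$, then $E'(0)=-2\langle v,u\rangle$, so $(E-q)'(0)=-\varepsilon$. If $0<a<1$, the curvature assumption gives $E''(a)\le2\|v\|^2$, so $(E-q)''(a)\le-2\varepsilon$. Both contradict minimality. □

## 3 Convexity on Riemannian manifolds

A function $f:M\to\mathbb R$ is *convex* if it is convex along every geodesic. Its *subdifferential* $\partial f(x)$ consists of the vectors $s\in T_xM$ such that

$$f(\exp_xu)\ge f(x)+\langle s,u\rangle\qquad\text{for all }u\in T_xM. \tag{2}$$

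Convex functions on $M$ are continuous and have nonempty subdifferentials [15, Chapter 3]. The latter fact serves only to ensure that the algorithms can be run.

Let $f$ be convex and nonpositive at some point. A *step vector* of $f$ at $x$ is a vector

$$w=\begin{cases}\dfrac{f(x)}{\|s\|^2}\,s\ \text{ with } s\in\partial f(x),&\text{if } f(x)>0,\\[2mm] 0,&\text{if } f(x)\le0.\end{cases}$$

In the first case $s\ne0$, since otherwise (2) would make $f$ positive everywhere.

**Proposition 3.1.** *If $w$ is a step vector of $f$ at $x$, then $f(\exp_xw)\ge2f(x)$.*

*Proof.* If $f(x)>0$, take $u=w$ in (2) and note that $\langle s,w\rangle=f(x)$. If $f(x)\le0$, the claim reads $f(x)\ge2f(x)$, which is true. □

## 4 Algorithm 1: basic estimate and convergence result

Fix $\delta>0$ and parameters $\delta_k\in[\delta,2-\delta]$, and put $i_k=(k\bmod m)+1$.

**Algorithm 1**

*Step 1:* Choose any $x^0\in M$.

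*Step 2:* For $k=0,1,\dots$, choose any step vector $w^k$ of $f_{i_k}$ at $x^k$ and set

$$x^{k+1}=\exp_{x^k}(-\delta_kw^k).$$

This is Algorithm 1 of [5], where a nonzero step $-\delta_kw^k$ is described by its direction $-s^k/\|s^k\|$ and its length $t_k=\delta_kf_{i_k}(x^k)/\|s^k\|$.

**Lemma 4.1.** *Let $w$ be a step vector of $f$ at $x$, let $f(z)\le0$, and let $\lambda\in[\delta,2-\delta]$. Then*

$$d^2(\exp_x(-\lambda w),z)\le d^2(x,z)-\delta^2\|w\|^2.$$

*Proof.* We may assume $f(x)>0$. Write $z=\exp_xu$ with $\|u\|=d(x,z)$. By (2), $\langle s,u\rangle\le-f(x)$, that is, $\langle w,u\rangle\le-\|w\|^2$. Proposition 2.1 gives

$$d^2(\exp_x(-\lambda w),z)\le\|u+\lambda w\|^2\le\|u\|^2-\lambda(2-\lambda)\|w\|^2,$$

and $\lambda(2-\lambda)\ge\delta^2$. □

We can now prove the main theorem.

**Theorem 4.1** (Bento and Melo). *Let $M$ be a complete connected Riemannian manifold of nonnegative sectional curvature, and let $f_1,\dots,f_m:M\to\mathbb R$ be convex with $C\neq\emptyset$. Then every sequence generated by Algorithm 1 converges to a point of $C$.*

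*Proof.* By Lemma 4.1,

$$d^2(x^{k+1},z)\le d^2(x^k,z)-\delta^2\|w^k\|^2 \tag{3}$$

for all $z\in C$ and all $k$. Hence $\{x^k\}$ is bounded and $w^k\to0$. By the Hopf–Rinow theorem there are multiples $k_1<k_2<\cdots$ of $m$ such that $x^{k_j}$ converges to some point $p$.

Put $y^k=\exp_{x^k}w^k$. Both $x^{k+1}$ and $y^k$ lie within distance $2\|w^k\|$ of $x^k$. So, for each $i\in\{1,\dots,m\}$, both $x^k$ and $y^k$ tend to $p$ along the indices $k=k_j+i-1$. At these indices $i_k=i$, and Proposition 3.1 gives $2f_i(x^k)\le f_i(y^k)$. By continuity,

$$2f_i(p)\le f_i(p).$$

Thus $p\in C$. By (3) with $z=p$, the sequence $d(x^k,p)$ is nonincreasing. It tends to zero along $k_j$, so $x^k\to p$. □

**Remark 4.1.** The theorem remains true for any sequence $\{i_k\}$ in $\{1,\dots,m\}$ that takes each value infinitely often. Such orders are classical in $\mathbb R^n$, and the following argument adapts an idea from that setting; see Aharoni and Censor [16] and the discussion in [17].

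As above, $w^k\to0$ and $\{x^k\}$ has an accumulation point $p$. By continuity, choose $\varepsilon>0$ such that $2f_i(x)>f_i(y)$ whenever $f_i(p)>0$ and $x,y$ lie within $2\varepsilon$ of $p$. Choose $N$ such that $d(x^N,p)<\varepsilon$ and $\|w^k\|<\varepsilon$ for all $k\ge N$.

If $k\ge N$ and $d(x^k,p)<\varepsilon$, then $d(y^k,p)<2\varepsilon$, so Proposition 3.1 forces $f_{i_k}(p)\le0$. Lemma 4.1 then gives $d(x^{k+1},p)\le d(x^k,p)$. By induction, these two conclusions hold for all $k\ge N$. The first shows that $p\in C$, and the second that $x^k\to p$.

## 5 Algorithm 2 and finite termination

As in [5], assume the following Slater condition, with given estimates $f_i^*$.

**H1.** *There is $\hat x\in M$ such that $f_i(\hat x)\le f_i^*<0$ for $i=1,\dots,m$.*

We keep the parameters $\delta_k\in[\delta,2-\delta]$ and the cyclic order $i_k=(k\bmod m)+1$.

**Algorithm 2**

*Step 1:* Choose any $x^0\in M$.

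*Step 2:* For $k=0,1,\dots$, let $w^k$ be any step vector of $f_{i_k}-f^*_{i_k}$ at $x^k$ if $f_{i_k}(x^k)>0$, and let $w^k=0$ otherwise. Set $x^{k+1}=\exp_{x^k}(-\delta_kw^k)$.

Subtracting a constant does not change the subdifferential, so this is Algorithm 2 of [5].

**Theorem 5.1** (Bento and Melo). *Under H1 and the assumptions of Theorem 4.1, every sequence generated by Algorithm 2 is eventually constant, and its final value lies in $C$.*

*Proof.* Call $k$ *active* if $f_{i_k}(x^k)>0$. Inequality (3) holds with $z=\hat x$, by Lemma 4.1 for active $k$ and trivially otherwise. Hence $w^k\to0$, the points $x^k$ and $y^k=\exp_{x^k}w^k$ stay in a compact set, and $d(x^k,y^k)\to0$.

For active $k$, Proposition 3.1 applied to $f_{i_k}-f_{i_k}^*$ gives

$$f_{i_k}(y^k)-f_{i_k}(x^k)\ \ge\ f_{i_k}(x^k)-f_{i_k}^*\ >\ \min_i|f_i^*|\ >\ 0.$$

The functions $f_1,\dots,f_m$ are uniformly continuous on that compact set, so only finitely many $k$ are active. From some index on, the sequence is therefore constant, and its value satisfies each of the $m$ constraints in turn. □
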